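# CHARACTERIZATIONS OF THE ORDERS WHOSE MINIMA OVER POLYHEDRA ARE COMPONENTWISE UP TO AN AUTOMORPHISM

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 06F20

**Summary.** The lexicographical minimum of a convex polyhedron becomes a componentwise minimum after a suitable automorphism of the order. We find all compatible preorders on $R^p$ that have this property in some linear coordinates. Up to isomorphism, they form an explicit finite list in each dimension. It is enough to test polytopes with at most five vertices, and for $p\ge3$ five cannot be replaced by four. If the automorphisms must be unipotent, exactly the partial lexicographical orders remain. When the componentwise order is replaced by an arbitrary polyhedral preorder, we give a normal form in the unipotent case and a structure theorem in the general case.

## INTRODUCTION

By Theorem 5 of Martínez-Legaz (1990), a point $\hat y$ of a convex polyhedron $Y$ is its lexicographical minimum exactly when $Ly\ge L\hat y$ on $Y$ for some unitary lower triangular matrix $L$. Such matrices preserve the lexicographical order [see Martínez-Legaz and Singer (1990)], so they rewrite the criteria without changing the preferences. Thus a preference whose cone is not even closed can be treated, on each polyhedron, as the componentwise order in one of its own equivalent systems of criteria. Which other preferences can be treated in this way? We have not found this question in the literature.

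The closest results concern the Riesz decomposition property. Maloney and Tikuisis (2011) classified the finite dimensional directed ordered spaces that have it, and Tikuisis (2016) represented them as inductive limits of componentwise ordered spaces of the same dimension. Lexicographical orders over partially ordered index sets are classical examples [see Conrad, Harvey and Holland (1963) and Wortel (2019)]. Our question asks for more, since the simplicial cones exhausting the order must all be images of one of them under automorphisms. For instance, the open quadrant together with the origin has the Riesz property but not ours. If nonsimplicial polyhedral cones are admitted, the Riesz property is no longer available at all.

Theorem 3 answers the question. The orders obtained are a subfamily of those of Maloney and Tikuisis. Our construction of coordinates follows their method, based on the lattice of ideals and on positive functionals, but we prove it in full. Corollary 5 treats unipotent automorphisms and gives a converse to the theorem of Martínez-Legaz. We then allow any polyhedral preorder in place of the componentwise one. Theorem 6 describes all preorders that can be reduced to a polyhedral one by unipotent automorphisms. For arbitrary automorphisms we do not obtain a list. Instead, Theorem 7 shows that, for suitable coordinates and a suitable polyhedral preorder, one only needs unitary lower triangular automorphisms and the powers of one diagonal automorphism.

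## DEFINITIONS AND NOTATION

Throughout, $D\subset R^p$ is a convex cone that contains $0$ and is not a subspace, and $y\preceq y'$ means $y'-y\in D$. We do not assume that $D$ is closed. We put $D_S=D\setminus(-D)$. A point $\hat y\in Y$ is a *minimum* of $Y$ if $Y-\hat y\subset D$, and it is *efficient* if $(\hat y-Y)\cap D_S=\emptyset$. The symbols $\ge$ and $\ge_L$ denote the componentwise and lexicographical orders.

An *automorphism* is a nonsingular matrix $L$ with $LD=D$. It is *unipotent* if $L-I$ is nilpotent, that is, if in some basis it is unitary lower triangular (with 1's on the diagonal).

Let $B$ be an $\ell\times p$ matrix and let $P=\{d\mid Bd\ge0\}$. We say that $\preceq$ *reduces to $B$ on $Y$* if the minima of $Y$ are precisely the points $\hat y\in Y$ for which some automorphism $L$ satisfies
$$BLy\ge BL\hat y\quad\text{for all } y\in Y.$$
If this holds for every convex polyhedron $Y$, we say that $\preceq$ *reduces to* $B$. We add the word *unipotently* if it holds with $L$ restricted to unipotent automorphisms. Thus the lexicographical order reduces unipotently to $I$.

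A *face* of $D$ is a nonempty convex subcone $F$ such that $x,y\in D$ and $x+y\in F$ imply $x,y\in F$. We use the following facts [Rockafellar (1970), Sections 6 and 18]. One has $F=D\cap\operatorname{span}F$. The relative interiors $\operatorname{ri}F$ of the faces partition $D$. A relatively open convex subset of $D$ that meets a face is contained in it. Convex sets with the same closure have the same relative interior.

By $F^0$ we denote the cone of linear functionals on $\operatorname{span}F$ that are nonnegative on $F$. A face $J$ is *irreducible* if it has a largest proper face $J^-$, and then $\operatorname{ri}J=J\setminus J^-$. The cone $D$ has the *Riesz property* if, whenever $x_1+x_2=y_1+y_2$ with all four vectors in $D$, there are $z_{ij}\in D$ with $x_i=z_{i1}+z_{i2}$ and $y_j=z_{1j}+z_{2j}$.

A *priority scheme* consists of a finite partially ordered set $(\Lambda,\sqsubseteq)$, positive integers $p_i$ $(i\in\Lambda)$ with sum $p$, and a relation $\ll$ on $\Lambda$ such that
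$$i\ll j\ \Rightarrow\ i\sqsubset j,\qquad\qquad i\ll j\sqsubseteq k\ \Rightarrow\ i\ll k. \tag{1}$$
Split $z\in R^p$ into blocks $z_i\in R^{p_i}$, and let $\xi_i(z)$ be the first coordinate of $z_i$. The *priority cone* of the scheme consists of those $z$ such that, for every $i$,
$$\xi_i(z)>0\quad\text{whenever } z_j\ne0\text{ for some } j\sqsupseteq i\ \text{ and }\ z_k=0\text{ for all } k\gg i .$$
In words, a change in block $i$ or above it requires a strict gain in $\xi_i$, unless a block that overrides $i$ has changed.

For a lower set $T\subset\Lambda$, such as ${\downarrow}i=\{j\mid j\sqsubseteq i\}$, put
$$T^*=\{i\in T\mid \text{no } k\in T\text{ satisfies } i\ll k\},$$
$$C_T=\{z\mid z_i=0\ \ (i\notin T),\quad \xi_i(z)>0\ \ (i\in T^*)\}.$$
The maximal elements of $T$ belong to $T^*$. Hence, for $z\in C_T$, the nonzero blocks of $z$ generate $T$ as a lower set. It follows from (1) that the priority cone is the disjoint union of the sets $C_T$. It is convex because $C_T+C_{T'}\subset C_{T\cup T'}$.

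When all $p_i=1$ and $\ll$ coincides with $\sqsubset$, we speak of a *partial lexicographical order*. A vector is then nonnegative when its coordinates are positive at all maximal elements of its support.

## CHARACTERIZATIONS OF REDUCIBLE PREORDERS

We first express reducibility in terms of $D$ alone.

**Lemma 1:** The following statements are equivalent:

1°) $\preceq$ reduces (unipotently) to $B$.

2°) $P\subset D$, and every finite subset of $D$ is mapped into $P$ by some (unipotent) automorphism.

**Proof:** Assume 1°). For $d\in P$, taking $Y=[0,d]$ and $L=I$ gives $d\in D$. For finite $X\subset D$, the origin is a minimum of $\operatorname{conv}(\{0\}\cup X)$, which gives the required automorphism.

Assume 2°). If $\hat y$ is a minimum of a polyhedron $Y$, then the cone generated by $Y-\hat y$ is finitely generated and lies in $D$, so it can be mapped into $P$. Conversely, $L(Y-\hat y)\subset P\subset D$ implies $Y-\hat y\subset D$. ∎

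Although it is defined through minima, reducibility also gives a description of the whole efficient set.

**Corollary 2:** If $\preceq$ reduces to $B$, then for every convex polyhedron $Y$ there is an automorphism $L$ such that the efficient points of $Y$ are exactly the Pareto minimizers of $BLy$ over $Y$.

**Proof:** The subspace $D\cap(-D)$ is a finitely generated cone preserved by all automorphisms. By Lemma 1 it equals $P\cap(-P)$. Hence $P\cap D_S=\{d\mid Bd\ge0,\ Bd\neq0\}$.

As $\hat y$ runs over $Y$, the sets $\hat y-Y$ generate only finitely many cones. Choose a vector of $D_S$ in each of these cones that contains one, and let $L$ map the chosen vectors into $P$. Then $\hat y-Y$ meets $D_S$ if and only if $L(\hat y-Y)$ meets $P\cap D_S$. ∎

The main result concerns nonsingular $B$, that is, the componentwise order in some system of coordinates.

**Theorem 3:** The following statements are equivalent:

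1°) $\preceq$ reduces to some nonsingular $p\times p$ matrix.

2°) There is a nonsingular $p\times p$ matrix to which $\preceq$ reduces on every polytope of dimension at most three with at most five vertices.

3°) $D\cap(-D)=\{0\}$, $D$ spans $R^p$ and has the Riesz property, and for every irreducible face $J$ the elements of $J^0$ that vanish on $J^-$ form a single ray.

4°) In suitable linear coordinates, $D$ is a priority cone.

**Proof:** We begin with some consequences of the Riesz property. It implies that the sum of two faces is a face. For faces one always has $F\cap(G+G')=(F\cap G)+(F\cap G')$. The faces therefore form a distributive lattice of length at most $p$, and such a lattice is finite [Birkhoff (1967), Chapter III]. Moreover,
$$\operatorname{span}F\cap\operatorname{span}G=\operatorname{span}(F\cap G). \tag{2}$$
Indeed, let $x-x'=y-y'$ with $x,x'\in F$ and $y,y'\in G$. Applying the Riesz property to $x+y'=y+x'$ gives $x-x'=z_{11}-z_{22}$, with $z_{11},z_{22}\in F\cap G$.

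The implication 1°) ⇒ 2°) is trivial.

2°) ⇒ 3°). As in Lemma 1, $P\subset D$ and any two vectors of $D$ can be mapped into $P$ by one automorphism. So can any four vectors of $D$ with $x_1+x_2=y_1+y_2$. Since $P$ is isomorphic to $R^p_+$, the first three assertions of 3°) follow.

Let $J$ be irreducible, and let $\Omega$ be the image of $\operatorname{ri}J$ in $\operatorname{span}J/\operatorname{span}J^-$. This is an open convex cone that does not contain $0$. For $x,y\in\Omega$ consider the quantity underlying Hilbert's projective metric,
$$\theta(x,y)=\sup\frac{f(x)g(y)}{f(y)g(x)},$$
where $f$ and $g$ run over the nonzero functionals that are nonnegative, and hence positive, on $\Omega$.

The image of $P\cap J$ is a finitely generated subcone of $\Omega\cup\{0\}$. By compactness, $\theta$ is bounded on pairs of its nonzero elements. Automorphisms permute the finitely many irreducible faces and preserve $\theta$. Since any two points of $\operatorname{ri}J$ can be mapped into $P$, it follows that $\theta$ is bounded on $\Omega\times\Omega$.

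Suppose that two of the functionals $f,g$ were linearly independent. Take $y\in\Omega$ and $v$ with $f(v)=0>g(v)$. The ray $y+tv$, $t\ge0$, leaves $\Omega$ at some point $x_1$. Let $h$ be a nonzero functional that is nonnegative on $\Omega$ and vanishes at $x_1$. Then $f(x)h(y)/(f(y)h(x))\to\infty$ as $x$ tends to $x_1$ along the segment from $y$. This is a contradiction.

3°) ⇒ 4°). Let $J_i$ $(i\in\Lambda)$ be the irreducible faces, and write $i\sqsubseteq j$ if $J_i\subset J_j$. By the representation theorem for finite distributive lattices, $T\mapsto F_T=\sum_{i\in T}J_i$ is an isomorphism from the lattice of lower sets onto the lattice of faces. Choose a complement $V_i$ of $\operatorname{span}J_i^-$ in $\operatorname{span}J_i$. Removing a maximal element of $T$ and using (2), we obtain by induction
$$\operatorname{span}F_T=\bigoplus_{i\in T}V_i .$$

Let $\varphi_i$ generate the ray associated with $J_i$ in 3°). Extend it by the Riesz–Kantorovich formula
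$$\bar\varphi_i(x)=\sup\{\varphi_i(y)\mid y\in J_i,\ y\preceq x\}\in[0,\infty]\qquad(x\in D).$$
This function is positively homogeneous, and it is additive by the Riesz property. It equals $\varphi_i$ on $J_i$. If $j\not\sqsupseteq i$, it vanishes on $J_j$, because then $J_i\cap J_j\subset J_i^-$.

The set on which $\bar\varphi_i$ is finite is a face, say $F_{T_i}$. Define $i\ll j$ to mean $j\notin T_i$. Then (1) holds. Extend $\bar\varphi_i$ linearly to $\operatorname{span}F_{T_i}$, and by zero on the spaces $V_j$ with $j\notin T_i$. Call the resulting functional $\xi_i$. For $i\in T^*$ we have $T\subset T_i$, so $\xi_i$ restricts to a nonzero element of $F_T^0$.

We claim that these restrictions generate $F_T^0$. Let $0\ne f\in F_T^0$, and take $i\in T$ minimal such that $f$ does not vanish on $J_i$. Then $f$ vanishes on $J_i^-$, so $f=c\varphi_i$ on $J_i$ with $c>0$. If $x\in F_T$, $y\in J_i$ and $y\preceq x$, then $c\varphi_i(y)=f(y)\le f(x)$. Thus $c\bar\varphi_i\le f$ on $F_T$, which shows that $i\in T^*$ and $f-c\xi_i\in F_T^0$. The functional $f-c\xi_i$ vanishes on $J_i$, and on every $J_j$ on which $f$ vanishes. Repeating this step proves the claim. Consequently,
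$$\operatorname{ri}F_T=\{x\in\operatorname{span}F_T\mid \xi_i(x)>0\ \ (i\in T^*)\}.$$

Choose coordinates on each $V_i$ with $\varphi_i$ as the first one. For $x=\sum_j x_j$ with $x_j\in V_j$, we have
$$\xi_i(x)=\varphi_i(x_i)+\sum_{j\sqsupset i}\xi_i(x_j).$$
Replacing each coordinate $\varphi_i(x_i)$ by $\xi_i(x)$ is therefore a triangular change of coordinates. After it, $\operatorname{span}F_T$ is still defined by the vanishing of the blocks outside $T$. Hence $\operatorname{ri}F_T=C_T$ for every $T$, which proves 4°).

4°) ⇒ 1°). Let $\varepsilon_i$ be the first unit vector of block $i$. Choose a basis $v_{ih}$ $(1\le h\le p_i)$ of this block, with $\xi_i(v_{ih})=1$ and with barycenter $\varepsilon_i$. The vectors
$$g_{ih}=v_{ih}+\sum_{j\sqsubset i}\varepsilon_j\in C_{{\downarrow}i}$$
form a basis of $R^p$. They generate a cone $P\subset D$ defined by a nonsingular matrix $B$.

Let $\rho(i)$ be the cardinality of ${\downarrow}i$. Let $A$ be the diagonal matrix that multiplies $\xi_i$ by $2^{-\rho(i)}$ and the other coordinates of block $i$ by $2^{-\rho(i)-1}$. Put
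$$Uz=z+\sum_{i\ll j}\xi_j(z)\,\varepsilon_i . \tag{3}$$
Both $A$ and $U$ map each $C_T$ onto itself, so they are automorphisms.

Let $z\in C_T$. The blocks of $U^nz$ outside $T$ vanish, and
$$\xi_i(U^{n+1}z)=\xi_i(U^nz)+\sum_{j\in T,\ j\gg i}\xi_j(U^nz).$$
Downward induction in $T$ gives $\liminf_n\xi_i(U^nz)>0$ for every $i\in T$. Fix $n$ so large that $w=U^nz$ satisfies $\xi_i(w)>0$ for all $i\in T$.

Write $A^kw=\sum c_{ih}g_{ih}$ and $\alpha_i=\sum_hc_{ih}$. The coefficients with $i\notin T$ are zero. From $\xi_i(A^kw)=\sum_{j\sqsupseteq i}\alpha_j$ we obtain, as $k\to\infty$,
$$\alpha_i=2^{-k\rho(i)}\big(\xi_i(w)+o(1)\big).$$
The vector $\sum_hc_{ih}v_{ih}$ has first coordinate $\alpha_i$, and its other coordinates are those of block $i$ of $A^kw$. Therefore
$$2^{k\rho(i)}\sum_hc_{ih}v_{ih}\to\xi_i(w)\,\varepsilon_i .$$
Since $\varepsilon_i$ is the barycenter, $c_{ih}>0$ for $i\in T$ and $k$ large. Thus any finite subset of $D$ is mapped into $P$ by $A^kU^n$, if first $n$ and then $k$ are taken large enough. Lemma 1 gives 1°). ∎

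For $p\ge3$, four vertices are not enough in 2°). Let $D$ be the closed circular cone in $R^3$, and let $P$ be generated by three of its boundary rays. Any three points of a disc lie in an inscribed triangle, and the automorphisms of $D$ act transitively on triples of distinct boundary rays. Hence any three vectors of $D$ can be mapped into $P$. A minimum of a polytope is a vertex, so the order reduces on all polytopes with at most four vertices. However, $D$ has infinitely many faces and is therefore not a priority cone. For $p>3$, take the product with $R^{p-3}_+$.

A priority cone determines its scheme. Its faces are the sets $\bigcup_{T'\subset T}C_{T'}$, from which one recovers $\sqsubseteq$ and the $p_i$. For $i\sqsubset j$, one has $i\ll j$ exactly when $\varphi_i$ has no extension in $J_j^0$. Counting schemes gives 1, 4 and 21 isomorphism types for $p=1,2,3$. In the plane they are the componentwise order, the lexicographical order, and the orders with cones
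$$\{\xi_1>0\}\cup\{0\},\qquad\{\xi_1>0,\ \xi_2\ge0\}\cup\{0\}.$$

The proof shows that a group with two generators always suffices in 1°). One generator may not suffice. Consider the priority cone
$$D=\{\xi_1>0,\ \xi_2>0\}\cup\{\xi_1=0,\ \xi_2\ge0,\ \xi_3>0\}\cup\{0\}$$
in $R^3$. An automorphism preserves each face and each facet of its closure, so it has the form $L\xi=(\lambda_1\xi_1,\ \lambda_2\xi_2,\ \lambda_3\xi_3+s\xi_1)$ with all $\lambda_i>0$. For any polyhedral cone $P\subset D$ there is $c>0$ such that $\xi_1\le c\xi_2$ and $\xi_3\ge-c\xi_1$ on $P$, and $\xi_2\le c\xi_3$ on $P\cap\{\xi_1=0\}$.

If $L^k$ maps $(2c,1,0)$ and $(0,2c,1)$ into $P$, then $\lambda_1^k<\lambda_2^k<\lambda_3^k$. Inverting $L$ if necessary, we may assume that $\lambda_1<\lambda_3$, and then all such $k$ are positive. Now $L$ acts on the ratio $\xi_3/\xi_1$ as an affine map of slope greater than 1. Hence, for large $t$, no positive power of $L$ maps $(1,1,-t)$ into $P$.

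In the next lemma, $B$ is again arbitrary.

**Lemma 4:** (a) If $\preceq$ reduces to an $\ell\times p$ matrix $B$, then there are matrices $A_1,\dots,A_\ell$ such that $D=\{d\mid A_id\ge_L0,\ i=1,\dots,\ell\}$.

(b) Any cone of this form has finitely many faces, and their closures are polyhedral. Each of its unipotent automorphisms maps every face $F$ onto itself and fixes every element of $F^0$.

**Proof:** (a) For each finite $X\subset D$, choose an automorphism $L_X$ with $L_XX\subset P$. Take an ultrafilter on the family of these sets $X$ that contains $\{X\mid d\in X\}$ for every $d\in D$. For each row $b_i^T$ of $B$, let $H_i$ be the set of those $d$ for which $\{X\mid b_i^TL_Xd\ge0\}$ belongs to the ultrafilter.

Then $H_i$ is a convex cone and $H_i\cup(-H_i)=R^p$. Every such cone has the form $\{d\mid A_id\ge_L0\}$ [Hausner and Wendel (1952), applied modulo $H_i\cap(-H_i)$]. Clearly $D\subset\bigcap_iH_i$. Conversely, if $d\in\bigcap_iH_i$, then $L_Xd\in P\subset D$ for some $X$, so $d\in D$.

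(b) The hyperplanes defined by the nonzero rows of the $A_i$ divide $R^p$ into finitely many relatively open polyhedral cones. Every face is a union of some of them, which proves the first assertion.

An automorphism $U$ permutes the faces $F$ and the extreme rays of the pointed polyhedral cones $F^0$. Hence some power $U^k$, $k\geq1$, preserves every subspace $\operatorname{span}F$ and every such ray. If $U$ is unipotent, then $U=\exp(k^{-1}\log U^k)$ is a polynomial in $U^k$. So $U$ preserves $\operatorname{span}F$, and the generators of the extreme rays of $F^0$ are eigenfunctionals of $U$. Their eigenvalue can only be 1. ∎

**Corollary 5:** The following statements are equivalent:

1°) $\preceq$ reduces unipotently to the identity matrix.

2°) In the given coordinates, $\preceq$ is the partial lexicographical order of some partial order $\sqsubseteq$ on $\{1,\dots,p\}$.

**Proof:** Assume 2°). Then $R^p_+\subset D$, and the automorphism $U$ in (3) is unipotent. We have seen that, for $z\in D$, one has $U^nz\ge0$ for all large $n$. Lemma 1 gives 1°).

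Assume 1°), so that $P=R^p_+$. By Theorem 3, $D$ is a priority cone in some coordinates, and we keep the notation of its proof.

Suppose that $i\sqsubset j$ but not $i\ll j$, and let $T={\downarrow}j$. By (1), both $i$ and $j$ belong to $T^*$. Any $z\in F_T$ with $\xi_j(z)>0$ lies in $C_T$, and so has $\xi_i(z)>0$. Hence, for some $c$, the inequality $\xi_j\le c\xi_i$ holds on the finitely generated cone $P\cap F_T$. By Lemmas 1 and 4(b) it holds on all of $F_T$, contrary to the definition of $C_T$. Thus $\ll$ coincides with $\sqsubset$.

Suppose that $p_i>1$. A unipotent automorphism induces a unipotent map of $\operatorname{span}J_i/\operatorname{span}J_i^-$. This map preserves the hyperplane $\xi_i=1$ and the volume on it. The image of $J_i$ contains this hyperplane, whereas the image of $P\cap J_i$ meets it in a bounded set. Points of $J_i$ lying over the vertices of a large simplex therefore cannot all be mapped into $P$. Thus every $p_i$ equals 1.

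Finally, each $\operatorname{ri}J_i$ meets $P$, by Lemmas 1 and 4(b). Since $J_i$ is irreducible, $\operatorname{ri}J_i$ must contain one of the $p$ original unit vectors, say $u_i$. These vectors are distinct. Each $u_i$ is a positive multiple of $\varepsilon_i$ plus a combination of the $\varepsilon_j$ with $j\sqsubset i$. So the linear map $\varepsilon_i\mapsto u_i$ preserves every $C_T$, and $D$ has the same description in the basis $(u_i)$ as in the basis $(\varepsilon_i)$. ∎

In particular, the theorem of Martínez-Legaz holds with unitary lower triangular automorphisms precisely for those partial lexicographical orders in which $i\sqsubset j$ implies $j<i$. The condition is sufficient by (3). It is necessary because $u_j-u_i\in D$ when $i\sqsubset j$, and a unitary lower triangular matrix can make this vector nonnegative only if $j<i$.

We now turn to reduction to an arbitrary polyhedral preorder.

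**Theorem 6:** The following statements are equivalent:

1°) $\preceq$ reduces unipotently to some matrix.

2°) There exist a nilpotent $p\times p$ matrix $N$ and vectors $b_1,\dots,b_\ell$ such that
$$D=\{d\mid (b_i^TN^{p-1}d,\ \dots,\ b_i^TNd,\ b_i^Td)^T\ge_L0,\quad i=1,\dots,\ell\}.$$

When they hold, the powers of a single unipotent automorphism suffice in 1°).

**Proof:** For $N$ nilpotent and $U=I+N$ we have
$$b^TU^kd=\sum_{h<p}\binom kh b^TN^hd . \tag{4}$$
This is nonnegative for all large $k$ if and only if $(b^TN^{p-1}d,\dots,b^Td)^T\ge_L0$.

Assume 2°). Then $D$ consists of those $d$ with $b_i^TU^kd\ge0$ for all $i$ and all large $k$, so $U$ is an automorphism. Let $P$ be defined by the inequalities $b_i^TN^hd\ge0$ $(1\le i\le\ell,\ 0\le h<p)$. Clearly $P\subset D$. Applying (4) to each $b_i^TN^h$ shows that, for $d\in D$, one has $U^kd\in P$ for all large $k$. This gives 1°).

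Assume 1°), and let $b_i^T$ be the rows of $B$. For each of the finitely many faces $F$ of $D$, let $Z_F$ be the lineality space of $\operatorname{cl}F$. The functionals on $\operatorname{span}F$ that vanish on $Z_F$ form the span of $F^0$. By Lemma 4(b), every unipotent automorphism of $D$ fixes them.

Let $f_F$ be the sum of a finite set of generators of $F^0$, so that $f_F>0$ on $F\setminus Z_F$. Fix a finite set of generators of $P\cap F$, and choose $c_F\geq0$ with $\|r\|\le c_Ff_F(r)$ for those generators $r$ that are not in $Z_F$. Choose $x_F\in\operatorname{ri}F$, an orthonormal basis $(v_h)$ of $Z_F$, and a number
$$t_F>\sqrt p\,\big(\|x_F\|+c_Ff_F(x_F)\big).$$
The points $x_F\pm t_Fv_h$ lie in $\operatorname{ri}F$. Let $X\subset D$ be a finite set containing all these points, a spanning subset of every face, and generators of $P$.

Take a unipotent automorphism $U=I+N$ with $UX\subset P$, and put
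$$D'=\{d\mid U^kd\in P\text{ for all large } k\}.$$
Since $UP\subset P$, we have $X\cup P\subset D'\subset D$. By (4), $D'$ has the form in 2°), and $U$ is an automorphism of $D'$. It remains to prove that $D'=D$.

Let $F$ be a face of $D$. Then $D'\cap F$ is a face of $D'$ with the same span as $F$. Let $\psi\in(D'\cap F)^0$. By Lemma 4(b) applied to $D'$, the functional $\psi$ is fixed by $U$.

Suppose that $\psi$ does not vanish on $Z_F$. After scaling, $\psi(z)=u^Tz$ on $Z_F$ for some unit vector $u\in Z_F$. The functional $\psi'(z)=u^Tz+c_Ff_F(z)$ on $\operatorname{span}F$ agrees with $\psi$ on $Z_F$, so it is also fixed by $U$. It is nonnegative on the generators of $P\cap F$: on those in $Z_F$ it equals $\psi$, and on the others we use the choice of $c_F$. Since $U(X\cap F)\subset P\cap F$, it is nonnegative on $X\cap F$. Hence
$$t_F|u^Tv_h|\le\psi'(x_F)\le\|x_F\|+c_Ff_F(x_F)\qquad\text{for all } h .$$
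This is impossible, because $|u^Tv_h|\ge1/\sqrt p$ for some $h$.

Therefore $\psi$ vanishes on $Z_F$, and every unipotent automorphism of $D$ fixes it. Each point of $F$ is mapped into $P\cap F$ by such an automorphism, so $\psi\ge0$ on $F$. We have shown that $(D'\cap F)^0=F^0$. The two cones thus have the same closure, and $\operatorname{ri}F\subset D'$. Since $F$ was arbitrary, $D'=D$. ∎

No relation between $N$ and the $b_i$ is required in 2°). For $N=0$ one obtains the polyhedral cones. For the shift matrix and a single suitable vector one obtains the lexicographical order.

Our last theorem shows that, even when all automorphisms are allowed, the only device needed besides unitary triangular matrices is one repeated change of units.

**Theorem 7:** The following statements are equivalent:

1°) $\preceq$ reduces to some matrix.

2°) In suitable linear coordinates, there exist a polyhedral cone $P'\subset D$ and a diagonal automorphism $A$ with positive diagonal having the following property. For every finite $X\subset D$ there is a unitary lower triangular automorphism $U$ such that
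$$A^kUX\subset P'\quad\text{for all large } k .$$

**Proof:** By Lemma 1, 2°) implies 1°). Assume 1°), so that Lemma 4 applies.

*Step 1: an algebra of matrices.* Let $\mathcal A$ be the algebra of all matrices $M$ such that, for every face $F$, $M$ maps $\operatorname{span}F$ into itself and every generator $f$ of an extreme ray of $F^0$ satisfies $f\circ M=\chi_f(M)f$ for some scalar $\chi_f(M)$. The maps $\chi_f$ are finitely many homomorphisms from $\mathcal A$ to $R$. If all $\chi_f(M)$ are positive, then $M$ maps each $\operatorname{ri}F$ into itself. If $M$ is also nonsingular, the same holds for $M^{-1}$, so $M$ is an automorphism.

Automorphisms permute the faces and these extreme rays. Hence those lying in $\mathcal A$ form a subgroup of finite index. Let $L_1,\dots,L_s$ represent its left cosets, and put $P_1=\sum_aL_a^{-1}P\subset D$. Every finite subset of $D$ is mapped into $P_1$ by an automorphism in $\mathcal A$.

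*Step 2: a triangular subalgebra.* Among the idempotents of $\mathcal A$ on which every $\chi_f$ equals 1, choose one of least rank, $E$. Put $\mathcal B=E\mathcal AE+R(I-E)$. Let $\chi_1,\dots,\chi_m$ be the distinct restrictions of the $\chi_f$ to $\mathcal B$, together with the coefficient of $I-E$ if $E\ne I$. These are homomorphisms, and their common kernel $\mathcal N$ is an ideal of $\mathcal B$ contained in $E\mathcal AE$.

Every $M\in\mathcal N$ is nilpotent. Otherwise, the projection $E'$ onto the range of $M^p$ along its kernel would be a nonzero idempotent. It is a polynomial in $M$ without constant term, so it would belong to $\mathcal N$, and $E-E'$ would contradict the choice of $E$.

By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously triangularizable [see Radjavi and Rosenthal (2000)]. Hence $\mathcal N^p=0$. For $G\in\mathcal B$, the product $\prod_j(G-\chi_j(G)I)$ lies in $\mathcal N$, so the eigenvalues of $G$ are among the $\chi_j(G)$. In particular, $G$ is an automorphism if all $\chi_j(G)$ are positive.

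*Step 3: reduction within $\mathcal B$.* The cone $EP_1\subset D$ is polyhedral. Choose a relative interior point of each of its faces. For each chosen point $x_0$, with $x_0\in\operatorname{ri}F$, adjoin to $EP_1$ finitely many points of $F$ whose convex hull is a neighborhood of $x_0$ in $\operatorname{span}F$. Let $P_2\subset D$ be the polyhedral cone so generated. Any point in the relative interior of the same face of $EP_1$ as $x_0$ is a positive multiple of $x_0$ plus an element of that face. Consequently, for every face $F$ of $D$, each point of $EP_1\cap\operatorname{ri}F$ has a neighborhood in $\operatorname{span}F$ contained in $P_2$.

Let $X\subset D$ be finite, and take an automorphism $L\in\mathcal A$ with $LEX\subset P_1$. The matrix $ELE$ maps $X\cap\operatorname{ri}F$ into $EP_1\cap\operatorname{ri}F$. Hence all $G\in\mathcal B$ close enough to $ELE$ map $X$ into $P_2$. By adding a small positive multiple of $I$ to $ELE$ and then perturbing, we find such a $G$ whose numbers $\chi_j(G)$ are positive and distinct.

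Some ordering of these numbers can be achieved for every $X$. Indeed, if each of the $m!$ orderings failed for some finite set, all of them would fail for the union of these sets. After renumbering, every finite $X\subset D$ therefore admits $G\in\mathcal B$ with
$$GX\subset P_2,\qquad\chi_1(G)>\dots>\chi_m(G)>0. \tag{5}$$

*Step 4: the diagonal matrix.* Apply (5) to generators of $P_2$, obtaining $G_0$ with $G_0P_2\subset P_2$. Let $E_1,\dots,E_m$ be its spectral projections for the values $\chi_j(G_0)$. They are polynomials in $G_0$, their sum is $I$, and $\chi_i(E_j)=\delta_{ij}$. Put $\Pi_j=E_1+\dots+E_j$.

We claim that $\Pi_jP_2\subset D$. Let $r\in P_2$, and let $b^Td\ge0$ be one of the inequalities defining $P_2$. Then $b^TG_0^kE_ir=\chi_i(G_0)^kq_i(k)$ for certain polynomials $q_i$. The sum of these terms over all $i$ is nonnegative for every $k\geq0$. So the first nonzero $q_i$, if there is one, is eventually positive. The partial sum over $i\le j$ is then eventually nonnegative as well. Thus $G_0^k\Pi_jr\in P_2\subset D$ for large $k$. Since $G_0$ is an automorphism, the claim follows.

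Define
$$P'=\sum_j\Pi_jP_2\subset D,\qquad A=\sum_j2^{-j}E_j .$$
If $\alpha_1\ge\dots\ge\alpha_m\ge0$, then $\sum_j\alpha_jE_j$ is a nonnegative combination of the $\Pi_j$, and so it maps $P_2$ into $P'$. Given $X$, take $G$ as in (5) and put
$$U=\Big(\sum_j\chi_j(G)^{-1}E_j\Big)G\in I+\mathcal N .$$
By Step 2, both $A$ and $U$ are automorphisms. Moreover,
$$A^kU=\Big(\sum_j2^{-jk}\chi_j(G)^{-1}E_j\Big)G .$$
For large $k$ the coefficients in this sum decrease with $j$, and hence $A^kUX\subset P'$.

Finally, the subspaces $R^p\supset\mathcal NR^p\supset\mathcal N^2R^p\supset\cdots$ are invariant under the diagonalizable matrix $A$. Choose a basis of eigenvectors of $A$ in which each of these subspaces is spanned by the last basis vectors. In this basis, which does not depend on $X$, the matrix $A$ is diagonal and every element of $I+\mathcal N$ is unitary lower triangular. ∎

The diagonal factor cannot be omitted. The cone $\{\xi_1>0,\ \xi_2\ge0\}\cup\{0\}$ in $R^2$ satisfies 1°) by Theorem 3. It is not polyhedral, and by Lemma 4(b) its only unipotent automorphism is the identity.
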